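\documentclass{amsart}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[The eigenvalues of $I-\Phi\Psi$]{On the eigenvalues of $I-\Phi\Psi$ for algebraic Riccati equations associated with $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $\Phi$ and $\Psi$ be the minimal nonnegative solutions, of sizes $m\times n$ and $n\times m$, of an algebraic Riccati equation associated with a regular $M$-matrix and of its dual. It is known that $I-\Phi\Psi$ is an $M$-matrix. We prove that every eigenvalue $\sigma$ of $\Phi\Psi$ satisfies $|1-\sigma|\le\gamma\,(1-|\sigma|)$, and that the best constant $\gamma=\gamma(m,n)$ has exact order $\min(m,n)$. If the sizes are unrestricted, every point of the open unit disc occurs as an eigenvalue, even for irreducible singular $M$-matrices in the noncritical case.
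\end{abstract}

\maketitle

\section{Introduction}

We consider the algebraic Riccati equation
\begin{equation}\label{nare}
XCX-XD-AX+B=0
\end{equation}
and its dual
\begin{equation}\label{dual}
YBY-YA-DY+C=0,
\end{equation}
whose coefficients are the blocks of an $M$-matrix
$$
K=\begin{bmatrix} D&-C\\ -B&A\end{bmatrix},\qquad D\in\mathbb R^{n\times n},\quad A\in\mathbb R^{m\times m}.
$$
Thus $K=sI-N$, where $N\ge0$ entrywise and $s$ is at least the spectral radius $\rho(N)$. Following \cite{guo13}, we call $K$ regular if there is a vector $v>0$ with $Kv\ge0$. Nonsingular $M$-matrices and irreducible $M$-matrices are regular.

Suppose that the null space of $K$ is one-dimensional. Let $u$ and $v$ be nonzero nonnegative left and right null vectors, split into parts $u_1,v_1\in\mathbb R^n$ and $u_2,v_2\in\mathbb R^m$. We call $K$ critical if $u_1^Tv_1=u_2^Tv_2$, and noncritical otherwise. The following is known.

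\begin{thm}\label{known}
Let $K$ be a regular $M$-matrix.
\begin{enumerate}
\item[(a)] The equations \eqref{nare} and \eqref{dual} have minimal nonnegative solutions $\Phi$ and $\Psi$, and $I_m-\Phi\Psi$ and $I_n-\Psi\Phi$ are $M$-matrices.
\item[(b)] If the null space of $K$ is one-dimensional, these two $M$-matrices are nonsingular exactly when $K$ is noncritical.
\end{enumerate}
\end{thm}

Part (a) and the singularity in the critical case are due to Guo \cite{guo13}. The nonsingularity in the noncritical case was obtained for irreducible $K$ in \cite{gim07}, conjectured in general in \cite{guo13}, and proved by Lu and Guo \cite{lg15}; see also \cite{gl16}. It matters for doubling algorithms, because the matrices inverted there tend to $I-\Phi\Psi$ and $I-\Psi\Phi$.

For an eigenvalue $\sigma$ of $\Phi\Psi$, Theorem \ref{known} gives $|\sigma|\le1$, with strict inequality in the noncritical case. Since $\Phi\Psi$ and $\Psi\Phi$ are nonnegative, $\sigma$ also lies in the Karpelevich region \cite{kar51} of order $\min(m,n)$. That region contains $-1$ as soon as $\min(m,n)\ge2$, and it contains every root of unity of order at most $\min(m,n)$. For irreducible $K$ the positivity of $\Phi$ and $\Psi$ excludes unimodular eigenvalues other than $1$, but it gives no uniform distance from them. We know of no further restriction in the literature that holds for all regular $K$.

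In this note we determine, up to a constant factor, how close the eigenvalues can come to $-1$ or to any other fixed root of unity different from $1$. Section 2 shows that they lie in a Stolz region $|1-\sigma|\le\gamma(1-|\sigma|)$ with $\gamma=O(\min(m,n))$, whatever the entries of $K$. Section 3 shows by examples that this order is best possible, and that the bound $|\sigma|<1$ of Lu and Guo cannot be improved without reference to $m$ and $n$.

In the fluid queue interpretation of \eqref{nare} (see \cite{rog94}), $\Psi\Phi$ is the transition matrix of the phases seen at successive crossings of a fixed level in one direction. Our results say that this chain can be nearly periodic only if there are many phases of each of the two kinds.

\section{The result}

The matrices $\Phi\Psi$ and $\Psi\Phi$ have the same nonzero eigenvalues, so we work with $\Psi\Phi$. No assumption on the null space of $K$ is needed.

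\begin{thm}\label{main}
Let $K$ be a regular $M$-matrix and let $p=\min(m,n)$. Every eigenvalue $\sigma$ of $\Psi\Phi$ satisfies
\begin{equation}\label{b1}
1-|\sigma|\ge \sin\Big(\frac{\pi}{m+n}\Big)\,|1-\sigma|
\end{equation}
and
\begin{equation}\label{b2}
1-|\sigma|\ge \frac{|1-\sigma|}{30(p+1)}.
\end{equation}
\end{thm}

The proof of \eqref{b1} combines two familiar ideas. One is that accretivity makes the solutions of Riccati equations contractive (compare \cite{lt98}). The other is that the lengths of the cycles of a nonnegative matrix limit its departure from symmetry \cite{ks78,mat06}. The bound \eqref{b2} needs an additional argument, since the cycles of $K$ may be arbitrarily long when $p$ is fixed.

Put $J=\operatorname{diag}(I_n,-I_m)$ and $H=JK$. We use the following facts about a nonsingular $M$-matrix $K$; see \cite{guo01} and \cite[Theorem 6, Corollary 7]{guo13}. The matrix $H$ has $n$ eigenvalues in the open right half plane and $m$ in the open left half plane. The corresponding invariant subspaces are the column spaces of
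\begin{equation}\label{sub}
\begin{bmatrix}I_n\\ \Phi\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}\Psi\\ I_m\end{bmatrix},
\end{equation}
respectively. The first $n$ eigenvalues are those of $R=D-C\Phi$, and also those of $\widehat R=D-\Psi B$. In particular, $I-\Psi\Phi$ is nonsingular, and $\Phi$ and $\Psi$ are continuous functions of $K$ on the set of nonsingular $M$-matrices.

\begin{lem}\label{red}
Let $K$ be a regular $M$-matrix.
\begin{enumerate}
\item[(a)] If $K_j\ge K$ are nonsingular $M$-matrices and $K_j\to K$, then their minimal solutions $(\Phi_j,\Psi_j)$ tend to $(\Phi,\Psi)$.
\item[(b)] The pair $(\Phi,\Psi)$ is a limit of pairs belonging to irreducible nonsingular $M$-matrices.
\item[(c)] If $K$ is irreducible and nonsingular, then the same pair $(\Phi,\Psi)$ belongs to a noncritical irreducible singular $M$-matrix.
\end{enumerate}
\end{lem}

\begin{proof}
(a) With the coefficients taken from $K_j$, the left side of \eqref{nare} is nonpositive at $X=\Phi$. By \cite[Lemma 1]{guo13}, $\Phi_j$ is bounded above by every nonnegative $X$ with this property. So $0\le\Phi_j\le\Phi$. Each limit point of $(\Phi_j)$ solves \eqref{nare}, and hence equals $\Phi$ by minimality. The same argument applies to $\Psi$.

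(b) Apply (a) to $K+\varepsilon I$, and then make $K+\varepsilon I$ irreducible by decreasing its off-diagonal entries slightly.

(c) Replacing $K$ by $K-\theta J$ changes neither \eqref{nare} nor \eqref{dual}. For large $\theta$ this matrix has a negative diagonal entry, so it is an irreducible singular $M$-matrix for some $\theta>0$. It is noncritical by Theorem \ref{known}(b), since $I-\Psi\Phi$ is nonsingular.
\end{proof}

In the rest of this section, $\langle\phi,\psi\rangle=\int_0^\infty\bar\phi\psi$ and $\|\cdot\|$ is the norm of $L^2(0,\infty)$. Define
$$
(\cA\phi)(x)=\int_0^1\phi(sx)\,ds=\frac1x\int_0^x\phi(y)\,dy,\qquad (\cB\phi)(x)=\int_0^1 s\,\phi(sx)\,ds .
$$
Then $(\cA\phi)'=\cB\phi'$. Minkowski's inequality gives $\|\cA\|\le2$, which is Hardy's inequality, and $\|\cB\|\le2/3$.

\begin{lem}\label{cyc}
Let $h_1,\dots,h_r$ be smooth functions on $[0,\infty)$ that decay exponentially together with their derivatives. Let $t_1,\dots,t_r\ge0$ have sum $T$. With indices taken modulo $r$, put
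$$
\Delta_l(x)=h_l(x)-h_{l+1}(x+t_l),\qquad
h_*(x)=\frac1T\sum_{l=1}^r\int_0^{t_l}h_{l+1}(x+y)\,dy,
$$
where $h_*=h_1$ if $T=0$, and define $\delta,\eta\ge0$ by
$$
\delta=\sum_{l=1}^r\|\Delta_l\|,\qquad
\eta^2=\sum_{l=1}^r\int_0^{t_l}|h_{l+1}(y)-h_*(0)|^2\,dy .
$$
Then $Th_*'=-\sum_l\Delta_l$, and $\|\cA(h_l-h_*)\|\le\frac94(\eta+\delta)$ for every $l$.
\end{lem}

\begin{proof}
If $T=0$, then $\sum_l\Delta_l=0$ and $\|h_l-h_1\|\le\delta$, which suffices. Let $T>0$. The formula for $Th_*'$ follows by differentiation.

Fix $l$, and put $s_0=0$ and $s_j=t_{l-1}+\dots+t_{l-j}$, so that $s_{j+r}=s_j+T$. Define $\tilde h(x)=h_{l-j}(x-s_j)$ for $s_j\le x<s_{j+1}$. This function has period $T$ and mean $h_*(0)$, and $\int_0^T|\tilde h-h_*(0)|^2=\eta^2$. Repeated use of the definition of the $\Delta$'s gives
$$
h_l(x)=\tilde h(x)-\sum_{j\ge1,\ s_j\le x}\Delta_{l-j}(x-s_j),
$$
while
$$
h_*(x)=h_*(0)-\frac1T\sum_{j=1}^r\int_0^x\Delta_{l-j}(y)\,dy .
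$$
For $1\le j\le r$, let $c_j(s)$ be the number of integers $i\ge0$ with $s_j+iT\le s$. Subtracting and integrating, we get
$$
\int_0^x(h_l-h_*)=\int_0^x\big(\tilde h-h_*(0)\big)-\sum_{j=1}^r\int_0^x\Big(c_j(x-y)-\frac{x-y}{T}\Big)\Delta_{l-j}(y)\,dy .
$$
Since $0\le s_j\le T$, we have $|c_j(s)-s/T|\le1$ for $s\ge0$. So the last sum, divided by $x$, has norm at most $2\delta$.

The first term on the right is periodic in $x$ and is bounded by $\sqrt T\eta$. After division by $x$, its squared norm is at most $4\eta^2$ on $(0,T)$, by Hardy's inequality, and at most $\eta^2$ on $(T,\infty)$. The lemma follows because $\sqrt5<9/4$.
\end{proof}

We also recall that a nonnegative matrix whose $i$th row sum equals its $i$th column sum, for every $i$, is a nonnegative combination of adjacency matrices of simple directed cycles (loops included). This is seen by subtracting cycles one at a time.

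\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{red}(b), we may assume that $K$ is irreducible and nonsingular. A positive diagonal similarity of $K$ induces a similarity of $\Psi\Phi$. By the Perron--Frobenius theorem we may therefore assume that
$$
Ke=\lambda_0e,\qquad w^TK=\lambda_0w^T,
$$
where $e$ is the vector of ones, $w>0$ and $\lambda_0>0$. Write $W=\operatorname{diag}(w)=\operatorname{diag}(W_1,W_2)$, with $W_1$ of order $n$.

Let $\Psi\Phi a=\sigma a$ with $a^*W_1a=1$. Define exponentially decaying functions $f,g:[0,\infty)\to\mathbb C^n$ by
$$
f(x)=e^{-Rx}a,\qquad g(x)^*W_1=a^*W_1e^{-\widehat Rx}.
$$
Note that $f(0)=g(0)=a$.

\smallskip
\emph{Proof of \eqref{b1}.} Put $M=WK$, and define $F$ and $G$ by
$$
F=\begin{bmatrix}I_n\\ \Phi\end{bmatrix}f,\qquad G^*W=g^*W_1\,[\,I_n\ \ \Psi\,].
$$
The equations \eqref{nare} and \eqref{dual} give $WJF'=-MF$ and $(G')^*WJ=-G^*M$. Let $F_2,G_2$ consist of the last $m$ components of $F(0),G(0)$, and put $\alpha=(F_2^*W_2F_2)^{1/2}$ and $\beta=(G_2^*W_2G_2)^{1/2}$. Then $\sigma=G_2^*W_2F_2$, so $|\sigma|\le\alpha\beta$. Integrating the derivatives of $F^*WJF$, $G^*WJG$ and $G^*WJF$, we obtain
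\begin{equation}\label{three}
\begin{gathered}
1-\alpha^2=2\int_0^\infty\re F^*MF,\qquad 1-\beta^2=2\int_0^\infty\re G^*MG,\\
1-\sigma=2\int_0^\infty G^*MF .
\end{gathered}
\end{equation}

The matrix $M-\lambda_0W$ has zero row and column sums. It is therefore a nonnegative combination of matrices $I_r-\Pi_r$, each placed on a principal submatrix, where $\Pi_r$ is a cyclic permutation matrix of order $r$ and $2\le r\le m+n$. The matrix $I_r-\Pi_r$ is normal. Its eigenvalues have moduli $2\sin(\pi j/r)$ and real parts $2\sin^2(\pi j/r)$, $0\le j<r$. Hence
$$
\sin\Big(\frac\pi{m+n}\Big)|y^*Mz|\le(\re y^*My)^{1/2}(\re z^*Mz)^{1/2}
$$
holds for all $y,z$ with each summand, or $\lambda_0W$, in place of $M$. By the Cauchy--Schwarz inequality it holds for $M$ itself. Now \eqref{three} yields
$$
\sin\Big(\frac\pi{m+n}\Big)|1-\sigma|\le\sqrt{(1-\alpha^2)(1-\beta^2)}\le1-\alpha\beta\le1-|\sigma| .
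$$

\smallskip
\emph{Proof of \eqref{b2}.} Since the roles of \eqref{nare} and \eqref{dual} can be exchanged, it is enough to prove \eqref{b2} with $n$ in place of $p$.

\emph{Step 1: elimination of $A$.} From $A\Phi+\Phi R=B$ and $\widehat R\Psi+\Psi A=C$ we have
\begin{equation}\label{int}
\Phi=\int_0^\infty e^{-At}Be^{-Rt}\,dt,\qquad \Psi=\int_0^\infty e^{-\widehat Rt}Ce^{-At}\,dt .
\end{equation}
For $1\le i,j\le n$, let $\mu_{ij}$ be the nonnegative measure on $[0,\infty)$ with density $w_i(Ce^{-At}B)_{ij}$ and, if $i\ne j$, an additional atom of mass $-w_id_{ij}$ at $t=0$. The total masses form the matrix $W_1(\operatorname{diag}(d_{ii})-D+CA^{-1}B)$. Since $Ke\ge0$ and $w^TK\ge0$, the matrix $W_1(D-CA^{-1}B)$ has nonnegative row and column sums. So the $i$th row sum and the $i$th column sum of the masses are at most $w_id_{ii}$.

We add an index $0$, with measures $\mu_{i0}$ and $\mu_{0i}$ concentrated at $t=0$, so that both sums become equal to $w_id_{ii}$ for $1\le i\le n$. We put $\mu_{00}=0$ and $f_0=g_0=0$. The sums of row $0$ and column $0$ then agree as well. Below, sums involving $\mu_{ij}$ run over $0,\dots,n$. By \eqref{int},
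\begin{align}
w_if_i'(x)&=-\sum_j\int\big(f_i(x)-f_j(x+t)\big)\,\mu_{ij}(dt)\qquad(1\le i\le n),\label{fe}\\
w_jg_j'(x)&=-\sum_i\int\big(g_j(x)-g_i(x+t)\big)\,\mu_{ij}(dt)\qquad(1\le j\le n),\label{ge}\\
\sigma=a^*W_1\Psi\Phi a&=\sum_{i,j}\int\!\!\int_0^t\overline{g_i(t-y)}\,f_j(y)\,dy\,\mu_{ij}(dt).\label{se}
\end{align}
Put
$$
E_f=\sum_{i,j}\int\|f_i-f_j(\cdot+t)\|^2\mu_{ij}(dt),\qquad
N_f=\sum_{i,j}\int\!\!\int_0^t|f_j(y)|^2dy\,\mu_{ij}(dt),
$$
and define $E_g,N_g$ in the same way from $g$ and the measures $\mu_{ji}$. Insert \eqref{fe} into $1=-2\re\sum_{i=1}^nw_i\langle f_i,f_i'\rangle$ and use the equality of the row and column sums. Doing the same for $g$, we find
\begin{equation}\label{en}
E_f+N_f=E_g+N_g=1 .
\end{equation}
By \eqref{se}, $|\sigma|\le\sqrt{N_fN_g}$. Therefore
\begin{equation}\label{gap}
\sqrt{E_fE_g}\le1-\sqrt{N_fN_g}\le1-|\sigma| .
\end{equation}

\emph{Step 2: decomposition into cycles.} Decompose the matrix of total masses into weighted simple cycles $(i_1,\dots,i_r)$, where $r\le n+1$ and $i_{r+1}=i_1$. On each cycle choose $t_1,\dots,t_r$ independently, the law of $t_l$ being $\mu_{i_li_{l+1}}$ divided by its total mass. This gives a finite measure $\nu$ on the marked cycles $(i_1,t_1,\dots,i_r,t_r)$ such that
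\begin{equation}\label{nu}
\sum_{i,j}\int\phi(i,j,t)\,\mu_{ij}(dt)=\int\sum_{l=1}^r\phi(i_l,i_{l+1},t_l)\,d\nu
\end{equation}
for every bounded measurable $\phi$.

On each marked cycle we apply Lemma \ref{cyc} to the functions $f_{i_l}$, and, with the cycle reversed, to the functions $g_{i_l}$. The differences are
$$
\Delta^f_l=f_{i_l}-f_{i_{l+1}}(\cdot+t_l),\qquad \Delta^g_l=g_{i_{l+1}}-g_{i_l}(\cdot+t_l).
$$
We denote the other quantities of the lemma by $T$, $f_*,\delta_f,\eta_f$ and $g_*,\delta_g,\eta_g$; all depend on the marked cycle. Let $X_f,Y_f,X_g,Y_g$ be the norms of $\eta_f,\delta_f,\eta_g,\delta_g$ in $L^2(\nu)$. By \eqref{nu},
\begin{equation}\label{XY}
Y_f^2\le(n+1)E_f,\qquad N_f=X_f^2+\int T|f_*(0)|^2\,d\nu,
\end{equation}
and likewise for $g$. Put
$$
\zeta=\int T\,\overline{g_*(0)}f_*(0)\,d\nu .
$$
Apply \eqref{nu} to \eqref{se}, and subtract on each cycle the means $g_*(0)$ and $f_*(0)$ from the two factors. The Cauchy--Schwarz inequality gives
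\begin{equation}\label{sz}
|\sigma-\zeta|\le X_fX_g .
\end{equation}

\emph{Step 3: comparison of $\zeta$ with $1$.} The functions $\cA f_i$ and $\cA g_i$ equal $a_i$ at $0$ and vanish at infinity. Hence, by \eqref{fe}, \eqref{ge} and \eqref{nu},
\begin{align*}
1&=-\sum_{i=1}^nw_i\big(\langle\cA g_i,\cB f_i'\rangle+\langle\cB g_i',\cA f_i\rangle\big)\\
&=\int\sum_l\big(\langle\cA g_{i_l},\cB\Delta_l^f\rangle+\langle\cB\Delta_l^g,\cA f_{i_{l+1}}\rangle\big)\,d\nu .
\end{align*}
In the last integrand, replace $\cA g_{i_l}$ by $\cA g_*$ and $\cA f_{i_{l+1}}$ by $\cA f_*$. By the first assertion of Lemma \ref{cyc}, the integrand becomes
$$
-T\langle\cA g_*,(\cA f_*)'\rangle-T\langle(\cA g_*)',\cA f_*\rangle=T\,\overline{g_*(0)}f_*(0).
$$
By the second assertion and $\|\cB\|\le2/3$, the replacement changes it by at most $\frac32(\eta_g+\delta_g)\delta_f+\frac32(\eta_f+\delta_f)\delta_g$. Thus
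\begin{equation}\label{oz}
|1-\zeta|\le\tfrac32(X_gY_f+X_fY_g)+3Y_fY_g .
\end{equation}

\emph{Step 4: a bound for $X_f$ and $X_g$.} We make the same replacement in
$$
1=-2\re\sum_{i=1}^nw_i\langle\cA f_i,\cB f_i'\rangle=2\re\int\sum_l\langle\cA f_{i_l},\cB\Delta^f_l\rangle\,d\nu
$$
and obtain
$$
1\le\int T|f_*(0)|^2\,d\nu+3X_fY_f+3Y_f^2 .
$$
By \eqref{en} and \eqref{XY}, the integral is at most $1-X_f^2$. So $X_f^2\le3X_fY_f+3Y_f^2$, which implies $X_f\le3.8\,Y_f$. Similarly, $X_g\le3.8\,Y_g$. Combining this with \eqref{sz}, \eqref{oz}, \eqref{XY} and \eqref{gap}, we conclude that
$$
|1-\sigma|\le(3.8^2+3\cdot3.8+3)\,Y_fY_g\le30(n+1)\sqrt{E_fE_g}\le30(n+1)(1-|\sigma|). \qedhere
$$
\end{proof}

\section{The examples}

We now show how far Theorems \ref{known} and \ref{main} can be improved.

\begin{thm}\label{ex}
\begin{enumerate}
\item[(a)] For $m=n=2$, there is an irreducible singular $M$-matrix $K$ for which $\Psi\Phi$ has the eigenvalue $-(3-2\sqrt2)$. This eigenvalue gives equality in \eqref{b1}.
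\item[(b)] Fix $q\ge2$ and $\omega\ne1$ with $\omega^q=1$. There are irreducible singular $M$-matrices with $m=n=qk$ for which $\Psi\Phi$ has an eigenvalue
$$
\omega\Big(1-\frac{\pi^2}{k}+o\Big(\frac1k\Big)\Big),\qquad k\to\infty .
$$
\item[(c)] Every $\sigma\in\mathbb C$ with $|\sigma|<1$ is an eigenvalue of $\Psi\Phi$ for some $m$, $n$ and some noncritical irreducible singular $M$-matrix $K$.
\end{enumerate}
\end{thm}

The examples are built from Erlang distributions, which are the least variable phase-type distributions of a given order \cite{as87}. Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb R^k$. Let $E$ be the $k\times k$ matrix with $k$ on the diagonal, $-k$ on the superdiagonal and zeros elsewhere, and let $Q=k\,e_ke_1^T$. For an irreducible nonnegative matrix $P$ of order $q\ge2$ with $\rho(P)\le1$, put
$$
K_k(P)=\begin{bmatrix}I_q\otimes E&-I_q\otimes Q\\ -P\otimes Q&I_q\otimes E\end{bmatrix}.
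$$
This matrix is irreducible. If $z>0$ is a Perron vector of $P$, it maps $(z\otimes e,\,z\otimes e)$ to $(0,\,(1-\rho(P))\,z\otimes ke_k)$. So it is an $M$-matrix, and it is singular exactly when $\rho(P)=1$.

Put $\kappa(x)=e_1^Te^{-Ex}ke_k=k^kx^{k-1}e^{-kx}/(k-1)!$ for $x>0$, and $\kappa(x)=0$ for $x\le0$. This is the density of a random variable $\xi$ with mean $1$, variance $1/k$ and $\mathbb E|\xi-1|^3=O(k^{-3/2})$. The operator
$$
(\cS\phi)(x)=\int_{\mathbb R}\kappa(x+y)\phi(y)\,dy=\mathbb E\,\phi(\xi-x)
$$
is a self-adjoint contraction on $L^2(\mathbb R)$. With respect to $L^2(0,\infty)\oplus L^2(-\infty,0)$ it has the form
$$
\cS=\begin{bmatrix}L&V^*\\ V&0\end{bmatrix},
$$
where $L$ has finite rank. For $\omega\in\Omega=\mathbb C\setminus[0,\infty)$, define the finite rank operator
$$
\cT_k(\omega)=(I-\omega V^*V)^{-1}L .
$$
It depends analytically on $\omega$. From now on, norms and inner products are those of $L^2(\mathbb R)$, and functions on a half line are extended by zero.

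\begin{lem}\label{pencil}
Suppose that $\rho(P)<1$ and that $\omega\in\Omega$ is an eigenvalue of $P$. If $\tau\ne0$ is an eigenvalue of $\cT_k(\omega)$, then $\sigma=\omega\tau^2$ is an eigenvalue of the matrix $\Psi\Phi$ belonging to $K_k(P)$.
\end{lem}

\begin{proof}
Let $L\phi=\tau(I-\omega V^*V)\phi$ with $\phi\ne0$. The functions $\chi=\phi\oplus\omega\tau V\phi$ and $\psi=\omega\tau\phi\oplus\omega V\phi$ satisfy
\begin{equation}\label{cp}
\psi=\omega\,\cS\chi,\qquad \chi=\begin{bmatrix}\sigma^{-1}L&V^*\\ V&0\end{bmatrix}\psi .
\end{equation}
Let $c(x,s)=\sigma^{-1}$ if $s<0<x$, and $c(x,s)=1$ otherwise. Define
\begin{align*}
y_1(x)&=\int_{-\infty}^xc(x,s)\,e^{-E(x-s)}ke_k\,\psi(-s)\,ds,\\
y_2(x)&=\omega\int_x^\infty e^{-E(s-x)}ke_k\,\chi(s)\,ds .
\end{align*}
Both functions are square integrable, $y_2$ is continuous, and $y_1(0-)=\sigma y_1(0+)$. By \eqref{cp}, $e_1^Ty_1(x)=\chi(x)$ and $e_1^Ty_2(x)=\psi(-x)$. Hence
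$$
y_1'=-Ey_1+Qy_2,\qquad y_2'=Ey_2-\omega Qy_1\qquad(x\ne0).
$$

Let $Pz=\omega z$ with $z\ne0$. Then $y=(z\otimes y_1,\,z\otimes y_2)$ is a square integrable solution of $y'=-Hy$ on each half line. So $y(0+)$ lies in the first subspace of \eqref{sub}, and $y(0-)$ lies in the second. For $a=z\otimes y_1(0+)$ and $b=z\otimes y_2(0)$, this says that $\Phi a=b$ and $\Psi b=\sigma a$. Finally, $a=0$ would force $y=0$ on $(0,\infty)$, and hence $\phi=0$.
\end{proof}

\begin{lem}\label{asy}
Let $Z\subset\Omega$ be compact. For all large $k$ and all $\omega\in Z$, the operator $\cT_k(\omega)$ has no eigenvalue on the circle $|\tau-1|=10/k$. The number of its eigenvalues inside the circle, counted with multiplicity, is positive and independent of $\omega$. These eigenvalues are $1-\pi^2/(2k)+o(1/k)$, uniformly for $\omega\in Z$.
\end{lem}

\begin{proof}
By enlarging $Z$, we may assume that it is connected and contains $-1$. Call $\vartheta$ a test function if it is real, smooth, compactly supported in $(0,1)$, and $\vartheta(x)=\vartheta(1-x)$. Then $(\cS\vartheta)(x)=\mathbb E\,\vartheta(x+1-\xi)$, and Taylor's formula gives, in norm,
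\begin{equation}\label{tay}
L\vartheta=\vartheta+\frac{\vartheta''}{2k}+O(k^{-3/2}),\qquad V\vartheta=O(k^{-3/2}).
\end{equation}

Suppose that, along a sequence $k\to\infty$,
\begin{equation}\label{eig}
L\phi_k=\tau_k(I-\omega_kV^*V)\phi_k,\qquad\|\phi_k\|=1,\quad\omega_k\in Z,\quad k(1-\tau_k)\to\lambda\in\mathbb C .
\end{equation}
We claim that $\lambda=j^2\pi^2/2$ for an odd integer $j$.

The number $b_k=\langle\phi_k,L\phi_k\rangle$ lies in $[-1,1]$, and \eqref{eig} gives
$$
(1-b_k)-\omega_k\|V\phi_k\|^2=O(1/k).
$$
Since $Z$ has positive distance from $[0,\infty)$, it follows that $\|V\phi_k\|^2=O(1/k)$, and then that $1-b_k=O(1/k)$. Consequently
\begin{equation}\label{near}
\|\phi_k-\cS\phi_k\|^2\le2(1-b_k)=O(1/k),\qquad 1-\|\cS\phi_k\|^2\le1-b_k^2=O(1/k).
\end{equation}
We have $|\mathbb E\,e^{is\xi}|^2=(1+s^2/k^2)^{-k}\le(1+s^2/k)^{-1}$. So the second estimate and Plancherel's theorem give
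\begin{equation}\label{four}
\int_{\mathbb R}\frac{ks^2}{k+s^2}\,|\widehat{\phi_k}(s)|^2\,ds=O(1).
\end{equation}
For each $\varepsilon>0$, the norm of $\cS\phi_k$ on $(1+\varepsilon,\infty)$ is at most $\mathbb P(\xi>1+\varepsilon)$. By \eqref{near}, the norm of $\phi_k$ on this interval tends to $0$.

By \eqref{four} and the Kolmogorov--Riesz compactness theorem, a subsequence of $(\phi_k)$ therefore converges in $L^2(\mathbb R)$ to a function $\phi$ of norm $1$ that vanishes outside $[0,1]$. By \eqref{four} again, $\phi\in H^1(\mathbb R)$, so $\phi(0)=\phi(1)=0$. As $k\to\infty$, $\cS$ tends strongly to the reflection about $1/2$. Hence $\phi(x)=\phi(1-x)$, by \eqref{near}.

Take the inner product of \eqref{eig} with a test function and multiply by $k$. In the limit, \eqref{tay} gives $\int(\vartheta''+2\lambda\vartheta)\phi=0$. By the symmetry of $\phi$, this also holds when $\vartheta$ is antisymmetric about $1/2$. So $\phi''=-2\lambda\phi$ on $(0,1)$. The boundary conditions and the symmetry now prove the claim.

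Since $\pi^2/2<10<9\pi^2/2$, the claim yields the first and last assertions of the lemma. As $Z$ is connected, the number of eigenvalues inside the circle is then constant on $Z$.

It remains to find one such eigenvalue for $\omega=-1$. In this case $\cT_k(\omega)$ is similar to a self-adjoint operator, and its largest eigenvalue is
$$
\sup_{0\ne\phi\in L^2(0,\infty)}\frac{\langle\phi,L\phi\rangle}{\|\phi\|^2+\|V\phi\|^2}\le1 .
$$
By approximating $\sin\pi x$, choose a test function with $\|\vartheta\|=1$ and $\|\vartheta'\|^2\le10$. By \eqref{tay}, the supremum is at least $1-5/k-O(k^{-3/2})$, so it lies inside the circle for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ex}]
(a) Take $K_1(P)$ with $P=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The two equations are $X^2-2X+P=0$ and $YPY-2Y+I=0$. They are invariant under conjugation by $P$, so their minimal solutions commute with $P$. On $(1,1)^T$ both $\Phi$ and $\Psi$ have the eigenvalue $1$. On $(1,-1)^T$ their eigenvalues are among $1\pm\sqrt2$ and $-1\pm\sqrt2$, respectively, and have modulus at most $1$ by nonnegativity. So $\Psi\Phi$ has the eigenvalue $\sigma=-(\sqrt2-1)^2$, for which $|1-\sigma|=\sqrt2\,(1-|\sigma|)$.

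(b) Let $P$ be a cyclic permutation matrix of order $q$. By Lemmas \ref{pencil} and \ref{asy}, the matrix $K_k(tP)$ yields an eigenvalue $t\omega(1-\pi^2/k+o(1/k))$, uniformly for $1/2\le t<1$. For each $k$, let $t\to1$ and use Lemma \ref{red}(a).

(c) For $0<\sigma<1$, take $K=\left[\begin{smallmatrix}1&-1\\-\sigma&\sigma\end{smallmatrix}\right]$, for which $\Phi=\sigma$ and $\Psi=1$. In the other cases it suffices, by Lemma \ref{red}(c), to find an irreducible nonsingular $K$. For $\sigma=0$, any such $K$ with $m=1$ and $n=2$ will do.

Now let $\sigma\in\Omega$. Choose a closed disc $Z\subset\Omega$ with centre $\sigma$, contained in the open unit disc. For large $k$, let $\tau_1(\omega),\dots,\tau_\ell(\omega)$ be the eigenvalues inside the circle of Lemma \ref{asy}. The symmetric function
$$
h(\omega)=\prod_{j=1}^\ell\big(\omega\tau_j(\omega)^2-\sigma\big)
$$
is analytic on $Z$. On the boundary of $Z$, each quotient $(\omega\tau_j^2-\sigma)/(\omega-\sigma)$ is $1+O(1/k)$. The sum of their principal logarithms is thus a continuous logarithm of $h(\omega)/(\omega-\sigma)^\ell$ there. By the argument principle, $h$ has a zero $\omega\in Z$.

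For large $q$, this $\omega$ is interior to the convex hull of the $q$th roots of unity. So $\omega=\sum_{j=0}^{q-1}c_je^{2\pi ij/q}$ with $c_j>0$ and $\sum_jc_j<1$. The circulant $P$ with entries $c_j$ is positive, has the eigenvalue $\omega$, and satisfies $\rho(P)<1$. Lemma \ref{pencil} shows that $K_k(P)$ is the required matrix.
\end{proof}

Let $\gamma(m,n)$ be the least $\gamma$ such that $|1-\sigma|\le\gamma(1-|\sigma|)$ for all eigenvalues $\sigma$ of $\Psi\Phi$ and all regular $M$-matrices $K$ with block sizes $n$ and $m$.

\begin{cor}\label{order}
We have $\gamma(2,2)=\sqrt2$. With $p=\min(m,n)$,
$$
\Big(\frac1{\pi^2}-o(1)\Big)p\ \le\ \gamma(m,n)\ \le\ \min\Big\{30(p+1),\ \csc\frac{\pi}{m+n}\Big\},
$$
where $o(1)$ refers to $p\to\infty$. The constant $\gamma(m,n)$ does not change if only noncritical irreducible singular $M$-matrices are admitted.
\end{cor}

\begin{proof}
The upper bound is Theorem \ref{main}, and $\gamma(2,2)=\sqrt2$ then follows from Theorem \ref{ex}(a). Enlarging $A$ or $D$ by a decoupled identity block only borders $\Phi$ and $\Psi$ with zeros, so $\gamma$ is nondecreasing in $m$ and $n$. Theorem \ref{ex}(b) with $q=2$ and $k=\lfloor p/2\rfloor$ now gives the lower bound. The last statement follows from Lemma \ref{red}(b) and (c).
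\end{proof}

If $|\omega|=1$, then $1-|\sigma|\le|\sigma-\omega|$, and hence
$$
|\sigma-\omega|\ge\frac{|1-\omega|}{\gamma(m,n)+1}.
$$
Together with Theorem \ref{ex}(b), this shows that the distance from a fixed root of unity $\omega\ne1$ to the set of attainable eigenvalues has exact order $1/\min(m,n)$.

It also follows that Theorem \ref{known} has no converse, even in an approximate sense. Let $n\ge2$, and let $P$ be an $n\times n$ permutation matrix with the eigenvalue $-1$. For $1-2/(30n+31)<t<1$, the matrix $I_n-tP$ is a nonsingular $M$-matrix. By \eqref{b2}, it has a neighbourhood that contains no matrix $I_n-\Psi\Phi$, for any $m$ and any regular $K$.

We have not determined the asymptotic constant. Corollary \ref{order} places the limit points of $\gamma(n,n)/n$ between $1/\pi^2$ and $2/\pi$.

\end{document}
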